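\documentclass{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\KL}{\operatorname{\mathcal{KL}}}

\title{On the Identifiability of Latent Gaussian Process Models and the Kullback-Leibler Divergence between Composite Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inducing variables that are deterministic given the modelled function yield a Kullback-Leibler divergence between processes \citep{Matthews2016}. Latent and deep Gaussian process models appear to violate this condition, since their inducing variables belong to the hidden factors of a composition. We show that on unbounded index sets the output determines far more than one would expect. First, let independent Mat\'ern fields in two or more dimensions, or squared exponential fields in any dimension, be observed through an arbitrary measurable and possibly noisy map. We prove that the law of the output determines the map up to rotation, together with the number and the kernels of the fields it uses. No injectivity is assumed, and the output may be one bit per site. The statement is false for the exponential kernel on the line. Second, we prove that one sample path of a deep Gaussian process with Mat\'ern smoothness $\nu>1$ determines every layer up to rotations, for all depths and widths. This gives an exact formula for the divergence between the approximating and posterior output processes. We finish with an application to Cox processes with an unknown link.
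\end{abstract}

\section{Introduction}

\citet{Matthews2016} asked when the inducing variable method of \citet{Titsias2009} minimizes a $\KL$-divergence between the approximating and posterior processes. They showed that marginal consistency of the augmentation is insufficient, and that it suffices for the added variables to be a deterministic function of the function being modelled. This covers inducing points and interdomain variables for a single Gaussian process. It leaves open the status of Gaussian process dynamical systems \citep{Damianou2011} and deep Gaussian processes \citep{Damianou2013,Salimbeni2017}, where the method is also standard.

Some notation will make the difficulty clear. In these models the likelihood depends on a composition $f=g\circ h$, where $h:\R^d\to\R^w$ is a latent Gaussian process and $g$ is a random map, perhaps itself a composition. The inducing variables are values of the factors. Write $P$, $\hat P$ and $Q\ll P$ for the prior, the posterior and the approximation on the factors, and use subscripts for marginals. The chain rule gives
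\begin{equation}\label{eq:gap}
\KL[Q\|\hat P]=\KL[Q_f\|\hat P_f]+\E_{Q_f}\big\{\KL[Q_{\cdot|f}\|P_{\cdot|f}]\big\}.
\end{equation}
The left hand side is what is optimized. The first term on the right is the divergence between processes. The second depends on what $f$ leaves undetermined about its factors, and this looks like a great deal. Any bijection and its inverse can be inserted between $g$ and $h$. Moreover $g$ typically maps many dimensions to one, so that $h$ can be moved along its level sets. Deep Gaussian processes are for such reasons regarded as unidentifiable \citep{Ustyuzhaninov2020}.

We prove two theorems to the contrary. Theorem 1 says that the outer map is determined up to rotation, whatever that map is. Theorem 2 says that in a deep Mat\'ern process the hidden layers are determined too. In that case the last term of \eqref{eq:gap} is exactly the divergence from $Q$ to its own average over rotations.

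The closest prior work on Theorem 1 is in nonlinear independent component analysis. With independent observations such models are not identifiable \citep{Hyvarinen1999}. Dependence between sites restores identifiability when the mixing map is injective \citep{Halva2021,Schell2023}, and \citet{Halva2024} treat spatial Gaussian process components under that assumption. These results allow more general latent processes than ours, but injectivity excludes, for instance, a continuous map with fewer outputs than inputs, or a thresholded field. \citet{Kivva2022} weaken injectivity for piecewise affine maps with Gaussian mixture priors. Scalar inverse problems for transformed Gaussian processes go back to \citet{Grunbaum1972}, and the question resembles that of distinguishing sceneries along a random walk \citep{Benjamini1996}. We know of no earlier result that covers every map of a vector Gaussian process. The algebraic part of our proof builds on the theorem of \citet{Schrijver2008} that an edge colouring model is determined up to an orthogonal map by its partition functions.

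For Theorem 2, the nearest results we know recover the two factors of iterated Brownian motion \citep{Burdzy1993} and a smooth invertible deformation of a planar Gaussian field \citep{Anderes2009}. On the variational side, function space objectives were advocated by \citet{Sun2019}. \citet{Burt2020} note that the last term of \eqref{eq:gap} vanishes for an injective parameterization. \citet{Moore2016} and \citet{Ober2021} improve variational bounds by removing known symmetries. We show that, for the deep models considered here, removing rotations closes the whole gap.

We begin with quadratic maps, where the idea can be seen in a few lines. We then prove the general theorem, and after that turn to hidden layers. Next we compute the divergence between processes. The final sections give an application, two examples marking the limits of the theorems, and some open questions.

\section{Quadratic case}

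This section is for orientation and is not used in the proofs. Let the coordinates of $h$ be independent with common kernel $k$, and let $g_i(z)=z^TM_iz$ for symmetric matrices $M_i$. By Wick's formula, the joint cumulant of $g_{i_1}(h(x_1)),\dots,g_{i_n}(h(x_n))$ is
\begin{equation}\label{eq:quadratic}
2^{n-1}\sum_{\sigma}\operatorname{tr}\big(M_{i_1}M_{i_{\sigma(1)}}\cdots M_{i_{\sigma^{n-1}(1)}}\big)\prod_{j=1}^n k(|x_j-x_{\sigma(j)}|),
\end{equation}
where $\sigma$ runs over the $n$-cycles. Take $k(r)=e^{-r^2}$ and dilate a generic configuration of points. Different undirected cycles then decay at different rates, so each trace can be read off separately. The traces of all products determine the $M_i$ up to simultaneous orthogonal conjugation \citep{Procesi1976}.

Thus the geometry of the index set separates graphs, and the graphs supply a complete set of rotation invariants. At no stage is $g$ inverted. The general proof has the same two ingredients.

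\section{General emission case}

\subsection{The identifiability theorem}

The squared exponential kernel of rate $\lambda>0$ is $k(r)=e^{-\lambda r^2}$. The Mat\'ern kernel of rate $\lambda>0$ and smoothness $\nu>0$ is $k(r)=2^{1-\nu}\Gamma(\nu)^{-1}(\lambda r)^\nu K_\nu(\lambda r)$. As $r\to\infty$ it is asymptotic to a positive multiple of $r^{\nu-1/2}e^{-\lambda r}$.

Let $h=(h_1,\dots,h_w)$ consist of independent centred Gaussian fields on $\R^d$ with covariances $k_a(|x-x'|)$ of rates $\lambda_a$. We assume that
\begin{equation}\label{eq:assumption}
\text{all $k_a$ are Mat\'ern and $d\ge2$,}\quad\text{or}\quad\text{all $k_a$ are squared exponential and $d\ge1$.}
\end{equation}
The rates and smoothness parameters are arbitrary and may coincide. For each distinct kernel $\kappa$ let $E_\kappa\subseteq\R^w$ be the span of the coordinates having that kernel, and put $\U=\prod_\kappa O(E_\kappa)$. The law of $h$ is invariant under $\U$.

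An \emph{emission} is a Markov kernel $G$ from $\R^w$ to a standard Borel space. Given $h$, the outputs $f_x$ are independent with laws $G(h(x),\cdot)$. This includes $f=g\circ h$ for any measurable $g$. Means, scales and linear mixing of the latent fields can all be absorbed in $G$.

\medskip\noindent\textbf{Theorem 1.} \emph{Assume \eqref{eq:assumption}. Two emissions $G$ and $G'$ give the same law to $(f_x)_{x\in\Z^d}$ if and only if there is a $U\in\U$ with $G'(Uz,\cdot)=G(z,\cdot)$ for almost every $z$.}
\medskip

Sufficiency follows from the invariance of $h$. The next four subsections prove necessity. Primes denote objects built from $G'$.

\subsection{The law is a sum over graphs}

Let $V=\R[z_1,\dots,z_w]$, with the inner product for which the monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal. This inner product is invariant under orthogonal changes of variable. Give $z_a$ the degree $\lambda_a$, and let $V_s$ be the span of the monomials of degree $\lambda\cdot\alpha=s$. Only finitely many monomials have degree below a given bound. For a measurable set $A$ of outputs, define a linear functional on $V$ by
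\[
T_A(z^\alpha)=\E\big[G(Z,A)\,\mathrm{He}_\alpha(Z)\big],
\]
where $Z$ is standard Gaussian in $\R^w$ and $\mathrm{He}_\alpha$ is the Hermite polynomial.

Fix sets $A_1,\dots,A_n$. For distinct points $x_1,\dots,x_n$ let $\rho_{ij}$ be the vector with entries $\rho_{ija}=k_a(|x_i-x_j|)$. When these correlations are small,
\begin{equation}\label{eq:series}
\Pr(f_{x_i}\in A_i\text{ for all }i)=\sum_{(\alpha_{ij})}\ \prod_{i<j}\frac{\rho_{ij}^{\alpha_{ij}}}{\alpha_{ij}!}\ \prod_{i}T_{A_i}\Big(\prod_{j\ne i}z^{\alpha_{ij}}\Big),
\end{equation}
the sum being over multi-indices $\alpha_{ij}=\alpha_{ji}$. This is the integrated Kibble--Slepian formula \citep{Slepian1972}. To verify it, note that the left hand side integrates the bounded function $\prod_iG(z_i,A_i)$ against a Gaussian density. It therefore extends holomorphically to small complex $\rho$. The density satisfies $\partial/\partial\rho_{ija}=\partial^2/\partial z_{ia}\partial z_{ja}$, which gives the Taylor coefficients at zero. In particular there is a $\rho_0>0$ such that the series converges absolutely when every $\rho_{ija}$ equals $\rho_0$.

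For an array of degrees $\mathbf s=(s_{ij})$, let $B_{\mathbf s}(x)$ be the sum of the terms of \eqref{eq:series} with $\lambda\cdot\alpha_{ij}=s_{ij}$ for all $i<j$. This sum is finite. It defines a continuous function on all of $(\R^d)^n$, including configurations with repeated points.

\subsection{Graphs with different weights cannot cancel}

We claim that
\begin{equation}\label{eq:blocks}
B_{\mathbf s}(x)=B'_{\mathbf s}(x)\quad\text{for every $\mathbf s$ and every $x\in(\R^d)^n$.}
\end{equation}
Put $\Delta_{\mathbf s}=B_{\mathbf s}-B'_{\mathbf s}$ and suppose that some $\Delta_{\mathbf s}$ is not identically zero. Let $p=1$ in the Mat\'ern case and $p=2$ otherwise, and write $\ell_{\mathbf s}(x)=\sum_{i<j}s_{ij}|x_i-x_j|^p$.

For $p=2$ the functions $\ell_{\mathbf s}$ and $\Delta_{\mathbf s}$ are real analytic everywhere. For $p=1$ they are real analytic on the set of configurations with distinct points, which is connected because $d\ge2$. In both cases the functions $|x_i-x_j|^p$ are linearly independent. For $p=2$ consider the coefficient of $x_i\cdot x_j$. For $p=1$ consider differentiability at a configuration where only $x_i$ and $x_j$ coincide.

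Hence the countably many numbers $\ell_{\mathbf s}(x)$ are all different at almost every configuration of distinct points. Near such a configuration only finitely many of them lie below a given bound. So, among the arrays with $\Delta_{\mathbf s}\not\equiv0$, a single array $\mathbf s^*$ minimizes $\ell_{\mathbf s}$ throughout a neighbourhood, by a margin of at least $2\epsilon>0$. By analyticity we can fix a rational configuration $x$ of distinct points in that neighbourhood with $\Delta_{\mathbf s^*}(x)\ne0$.

Let $\tau\to\infty$ through the multiples of a common denominator of $x$. The two laws agree on $\Z^d$, so $\sum_{\mathbf s}\Delta_{\mathbf s}(\tau x)=0$ for large $\tau$. For any $\eta>0$ we eventually have
\[
0<k_a(\tau|x_i-x_j|)\le\rho_0\exp\{-(1-\eta)\lambda_a\tau^p|x_i-x_j|^p\}.
\]
By absolute convergence at $\rho_0$, the terms with $\mathbf s\ne\mathbf s^*$ have sum $O(\exp\{-(1-\eta)(\ell_{\mathbf s^*}(x)+2\epsilon)\tau^p\})$. Taking $\eta$ small gives
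\begin{equation}\label{eq:small}
b(\tau):=e^{\ell_{\mathbf s^*}(x)\tau^p}\Delta_{\mathbf s^*}(\tau x)=O(e^{-\epsilon\tau^p})
\end{equation}
along our sequence. For squared exponential kernels $b$ is constant, and this contradicts $b(1)\ne0$.

For Mat\'ern kernels, $b$ is a finite linear combination of products of factors
\[
e^{\lambda r\tau}k(r\tau)=c\,\tau^{2\nu}\int_0^\infty e^{-\tau t}\,t^{\nu-1/2}(t+2\lambda r)^{\nu-1/2}\,dt,\qquad r>0,
\]
where we have used the standard integral for $K_\nu$. Consider functions $t^\beta u(t)$ with $\beta>-1$, where $u$ is holomorphic on an open half plane $\operatorname{Re}t>-c$, $c>0$, and grows polynomially on $[0,\infty)$. This class is closed under convolution, as one sees by rescaling the convolution integral to $[0,1]$. Negative powers of $\tau$ are Laplace transforms of members of the class. Thus for large $N$,
\[
\tau^{-N}b(\tau)=\int_0^\infty e^{-\tau t}\mu(t)\,dt\qquad(\tau>0),
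\]
where $\mu$ is continuous on $[0,\infty)$, analytic on $(0,\infty)$ and of polynomial growth. By \eqref{eq:small}, the integrals $\int_0^\epsilon e^{\tau t}\mu(\epsilon-t)\,dt$ are bounded along our sequence.

The theorem of bounded moments \citep{Mikusinski1959} says that a continuous $\phi$ on $[0,T]$ is zero if $\int_0^Te^{jt}\phi(t)\,dt$ is bounded over the positive integers $j$. After rescaling $t$, it shows that $\mu$ vanishes on $[0,\epsilon]$. By analyticity $\mu$ vanishes everywhere. Again $b(1)=0$, a contradiction, and \eqref{eq:blocks} is proved.

\subsection{The graphs determine the tensors}

For $m\ge0$ and positive degrees $s_1,\dots,s_m$, call the multilinear form
\[
(p_1,\dots,p_m)\mapsto T_A(p_1\cdots p_m),\qquad p_j\in V_{s_j},
\]
a \emph{vertex tensor}. Define the positive definite operator $W(r)z^\alpha=\prod_ak_a(r)^{\alpha_a}z^\alpha$, so that $W(0)=I$. Then $B_{\mathbf s}(x)$ is a contraction of vertex tensors over the simple graph with edges $\{ij:s_{ij}>0\}$. The edge $ij$ carries the space $V_{s_{ij}}$ and the operator $W(|x_i-x_j|)$. Invariant theory also requires loops and parallel edges. We simulate these by subdivision, in the manner of the connectors of \citet{Lovasz2009}.

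Fix $s>0$. For homogeneous $q\in V$ let $v_{A,q}\in V_s$ represent the functional $p\mapsto T_A(pq)$ on $V_s$. Let $D_s$ be the span of all these vectors and $\Pi_s$ the orthogonal projection onto it. A vertex tensor is unchanged when $\Pi_s$ is applied to an argument of degree $s$. Put
\[
N_s=\sum_{(A,t)}\ \sum_{e}v_{A,e}v_{A,e}^T ,
\]
where $(A,t)$ runs over a finite list of sets and degrees, and $e$ over an orthonormal basis of $V_t$. Take the list long enough that $N_s$ and $N'_s$ have ranges $D_s$ and $D'_s$. Choose a polynomial $\chi_s$ that vanishes at zero and equals one at the nonzero eigenvalues of both operators. Then $\Pi_s=\chi_s(N_s)$ and $\Pi'_s=\chi_s(N'_s)$.

Inserting the $(A,t)$ term of $N_s$ in an edge replaces that edge by a path through two new vertices labelled $A$. The middle edge has degree $t$, and is absent if $t=0$.

Now define
\[
C_s(r)=\Pi_sW(r)\Pi_sW(r)\Pi_s,\qquad r\ge0.
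\]
Take any complete contraction of vertex tensors and operators $C_s(r)$, with loops and parallel edges allowed. Insert a projection in every edge, which changes nothing, and expand every projection as $\chi_s(N_s)$. Since $\chi_s(0)=0$, each edge gains at least two vertices and every resulting graph is simple. Place the vertices arising from the middle projection of a factor $C_s(r)$ at the point $(r,0,\dots,0)$, and all other vertices at the origin. The contraction is now a linear combination of values $B_{\mathbf s}(x)$, with the same coefficients for $G$ and $G'$. By \eqref{eq:blocks}, every complete contraction takes the same value in the two models.

We use two classical facts \citep{Weyl1939}. The polynomial invariants of finitely many tensors under a product of orthogonal groups are spanned by their complete contractions. The polynomial invariants of a real representation of a compact group separate its orbits. Hence each finite subfamily of our tensors is carried to its primed version by an element of $\prod_{s>0}O(V_s)$. This product is compact, so by the finite intersection property a single element $O=(O_s)$ works for the whole family. Setting $O_0=1$, we have for homogeneous $p_j$
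\begin{equation}\label{eq:intertwine}
T'_A(Op_1\cdots Op_m)=T_A(p_1\cdots p_m),\qquad O_sC_s(r)O_s^T=C'_s(r).
\end{equation}

\subsection{The tensors determine the emission}

It remains to show that $O$ comes from a rotation of the latent space. This needs an argument, since a variable may have the same degree as a product of other variables.

From \eqref{eq:intertwine} we get $Ov_{A,q}=v'_{A,Oq}$, so $OD_s=D'_s$ and $O\Pi=\Pi'O$. Let $v\in D_s$, and let $p_1,p_2$ be homogeneous with positive degrees summing to $s$. Then
\begin{align}
\langle v,p_1p_2\rangle&=\langle v,\Pi p_1\cdot\Pi p_2\rangle,\label{eq:i}\\
\langle v,p_1p_2\rangle&=\langle Ov,Op_1\cdot Op_2\rangle,\label{eq:ii}\\
\langle v,W(r)v\rangle&=\langle Ov,W(r)Ov\rangle.\label{eq:iii}
\end{align}
The first two identities are checked on $v=v_{A,q}$, for which $\langle v,p_1p_2\rangle=T_A(p_1p_2q)$. The first also holds in the primed model. The third follows by taking positive square roots in \eqref{eq:intertwine}, since $C_s(r)=(\Pi_sW(r)\Pi_s)^2$.

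An element $U\in\U$ acts on $V$ by $(Up)(z)=p(U^Tz)$. This is an orthogonal ring automorphism that preserves degrees and commutes with $W(r)$. By the Hermite generating function, replacing $G'(z,\cdot)$ with $G'(Uz,\cdot)$ replaces $T'_A$ with $T'_A\circ U$. All the identities above then hold with $U^{-1}O$ in place of $O$. We use such replacements to make $O_s$ the identity on $D_s$, by induction over the degrees in increasing order.

Suppose this has been done below $s$. In those degrees $\Pi'=\Pi$ and $\Pi'O=O\Pi=\Pi'$. For $v\in D_s$, the primed version of \eqref{eq:i}, followed by \eqref{eq:ii}, gives
\[
\langle Ov,p_1p_2\rangle=\langle Ov,Op_1\cdot Op_2\rangle=\langle v,p_1p_2\rangle.
\]
So $v$ and $Ov$ have the same coefficient at every monomial that is not a single variable. Write $v_\kappa$ for the part of $v$ that is a linear form in the variables with kernel $\kappa$. Equation \eqref{eq:iii} reduces to
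\[
\sum_\kappa\kappa(r)\big(|v_\kappa|^2-|(Ov)_\kappa|^2\big)=0\qquad(r\ge0),
\]
the sum being over the distinct kernels of rate $s$. These are linearly independent, by their behaviour at infinity. Hence $|v_\kappa|=|(Ov)_\kappa|$ for every $v\in D_s$ and every $\kappa$. Each map $v_\kappa\mapsto(Ov)_\kappa$ is therefore a well defined linear isometry, and extends to an element of $O(E_\kappa)$.

Let $U$ consist of these extensions, and of the identity on the other blocks. It fixes all lower degrees, and it fixes each monomial of degree $s$ that is not a single variable. Thus $U^{-1}O$ is the identity on $D_t$ for all $t\le s$, which completes the induction step.

Only finitely many steps change $G'$, one for each rate. After them $v'_{A,1}=Ov_{A,1}=v_{A,1}$ in every positive degree, and $T'_A(1)=T_A(1)$. So $G(\cdot,A)$ and $G'(\cdot,A)$ have the same Hermite coefficients and agree almost everywhere. Letting $A$ run through a countable generating algebra proves Theorem 1.

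\subsection{The latent dimension and kernels need not be known}\label{sec:unknown}

Call a vector $v$ \emph{idle} if, for every real $t$, we have $G(z+tv,\cdot)=G(z,\cdot)$ for almost every $z$. Call the model $(h,G)$ \emph{minimal} if no $E_\kappa$ contains a nonzero idle vector. Any model becomes minimal after a rotation in $\U$ and the deletion of unused coordinates.

\medskip\noindent\textbf{Corollary.} \emph{Let $(h,G)$ and $(h',G')$ be minimal models satisfying the same alternative in \eqref{eq:assumption}. If their outputs have the same law on $\Z^d$, then $w=w'$ and the two lists of kernels agree up to order. After reordering, $G'(Uz,\cdot)=G(z,\cdot)$ almost everywhere for some $U\in\U$.}
\medskip

To see this, regard both emissions as emissions of the field $(h,h')$, with $h$ and $h'$ independent, each ignoring the other's coordinates. Theorem 1 gives a rotation preserving each block $E_\kappa\oplus E'_\kappa$. By minimality, the idle vectors in this block form $E'_\kappa$ for $G$ and $E_\kappa$ for $G'$. The rotation must carry the first space onto the second. Taking orthogonal complements, it carries $E_\kappa$ onto $E'_\kappa$, which is the claim. When the kernels are distinct, only order and signs remain undetermined.

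\section{Hidden layers}

\subsection{The reconstruction theorem}

Fix a depth $L\ge1$, positive integers $w_0,\dots,w_L$ and a smoothness $\nu>1$. Let $g_l:\R^{w_{l-1}}\to\R^{w_l}$ be independent. Each has independent and identically distributed centred Mat\'ern coordinates of smoothness $\nu$, with a rate and a positive variance that may depend on $l$. We use continuous versions. Let $P$ be the law of $\mathbf g=(g_1,\dots,g_L)$, and put $f=g_L\circ\dots\circ g_1$.

In this section $\U=O(w_1)\times\dots\times O(w_{L-1})$. It acts by
\[
g_l\mapsto U_l\circ g_l\circ U_{l-1}^{-1},\qquad U_0=I,\quad U_L=I,
\]
and preserves both $P$ and $f$. Write $[\mathbf g]$ for the orbit. The orbit space is Polish, since the group is compact.

We say that $A$ \emph{determines} $B$ if $B$ is almost surely a measurable function of $A$. For random elements of Polish spaces, this holds exactly when two conditionally independent copies of $B$ given $A$ are almost surely equal.

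\medskip\noindent\textbf{Theorem 2.} \emph{The sample path $f:\R^{w_0}\to\R^{w_L}$ determines $[\mathbf g]$.}
\medskip

The output may be scalar and the hidden layers arbitrarily wide. The paths have only finitely many derivatives, so analytic continuation is unavailable. The proof uses the randomness of the outer layers in place of Theorem 1, and for that reason it also covers dimensions equal to one.

We recall two standard properties of a scalar Mat\'ern field on $\R^w$. Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^{\nu+w/2}(\R^w)$, with an equivalent norm. For noninteger $\beta<\nu$, its H\"older $C^\beta$ norm on any ball has finite moments.

\subsection{A Mat\'ern field locates the curve along which it is read}

\noindent\textbf{Lemma 1.} \emph{Let $g$ be a scalar Mat\'ern field on $\R^w$ with $\nu>1$. Let $\gamma$ be an independent random curve in $\R^w$, defined on a compact interval. Suppose that almost surely $\gamma$ is $C^\beta$ for all $\beta<\nu$ and has nonzero derivative on a dense set. Then $(g,g\circ\gamma)$ determines $\gamma$.}
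\medskip

The proof correlates the observed values with small interdomain features of $g$ placed along a candidate curve. Let $\tilde\gamma$ be a conditionally independent copy of $\gamma$ given $(g,g\circ\gamma)$. Then $g\circ\tilde\gamma=g\circ\gamma$, and each curve separately is independent of $g$. Choose an integer $r>\nu$ and a noninteger $\beta\in(1,\nu)$ with
\begin{equation}\label{eq:beta}
2(\nu-\beta)+1/\beta<1.
\end{equation}
Fix a closed subinterval $J$ with rational endpoints and an integer $m\ge1$. Let $\mathcal C$ be the set of curves $c:J\to\R^w$ with $\|c\|_{C^\beta}\le m$ and $|c(t)-c(t')|\ge|t-t'|/m$ for all $t,t'$. If $\gamma\ne\tilde\gamma$, they differ at an interior time where $\gamma$ has nonzero derivative. So it suffices to show, for each $J$ and $m$, that
\[
\mathcal E=\{\gamma|_J\in\mathcal C,\ \gamma(J)\cap\tilde\gamma(J)=\emptyset\}
\]
has probability zero. Constants $C$ below do not depend on $n$.

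For large $n$ put $\delta=|J|/(n(r+1))$ and $t_i=\min J+i(r+1)\delta$, where $0\le i<n$. Define the differences
\[
\nabla_iu=\sum_{j=0}^r(-1)^j\binom rj u(t_i+j\delta),\qquad\text{so that}\quad|\nabla_iu|\le C\delta^\beta\|u\|_{C^\beta(J)}.
\]
By the entropy bound for H\"older balls \citep{Kolmogorov1959}, there is a $\delta/(8m)$-net $\mathcal N_n\subseteq\mathcal C$ in the supremum norm with $\log|\mathcal N_n|\le Cn^{1/\beta}$.

Let $\theta$ be smooth, equal to one for $|y|\le1/(8m)$ and to zero for $|y|\ge1/(4m)$. For $c\in\mathcal N_n$ put $\phi_{c,i}(y)=\theta((y-c(t_i))/\delta)$. For fixed $c$ these functions have disjoint supports. Hence $\|\sum_ia_i\phi_{c,i}\|^2_{H^j}\le C\delta^{w-2j}\sum_ia_i^2$ for each integer $j\ge0$. Interpolation gives
\begin{equation}\label{eq:bumps}
\Big\|\sum_ia_i\phi_{c,i}\Big\|_{\mathcal H}^2\le C\delta^{-2\nu}\sum_ia_i^2.
\end{equation}
Let $\xi_{c,i}$ be the element of the closed linear span of $g$ that corresponds to $\phi_{c,i}$ under the usual isometry with $\mathcal H$. Thus $\E[\xi_{c,i}g(y)]=\phi_{c,i}(y)$. Our statistic is
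\[
S_n(c)=\sum_i\xi_{c,i}\nabla_i(g\circ\gamma)=\sum_i\xi_{c,i}\nabla_i(g\circ\tilde\gamma).
\]

First condition on $\gamma$, with $\gamma|_J\in\mathcal C$, and let $c_n$ be the first element of the net within $\delta/(8m)$ of $\gamma|_J$. Then $\phi_{c_n,i}(\gamma(t_i))=1$. At every other grid time $t$ we have $|\gamma(t)-c_n(t_i)|\ge7\delta/(8m)$, so $\phi_{c_n,i}(\gamma(t))=0$. The jointly Gaussian vectors $\xi=(\xi_{c_n,i})_i$ and $\zeta=(\nabla_i(g\circ\gamma))_i$ therefore have identity cross covariance. Since $\beta>1$, the norm $\|g\circ\gamma\|_{C^\beta(J)}$ is at most a constant times the $C^\beta$ norm of $g$ on a fixed ball. So $\E\zeta_i^2\le C\delta^{2\beta}$. Wick's formula and \eqref{eq:bumps} now give
\[
\E[S_n(c_n)\mid\gamma]=n,\qquad \operatorname{Var}[S_n(c_n)\mid\gamma]=\operatorname{tr}(\operatorname{Cov}\xi\operatorname{Cov}\zeta)+n\le Cn^{1+2(\nu-\beta)}.
\]
By \eqref{eq:beta}, $S_n(c_n)/n\to1$ in probability on $\{\gamma|_J\in\mathcal C\}$.

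Next condition instead on $\tilde\gamma$ and on $(g\circ\tilde\gamma)|_J$. Let $\mathcal N_n^*$ consist of those $c\in\mathcal N_n$ whose image is at distance more than $\delta$ from $\tilde\gamma(J)$. For such $c$ the functions $\phi_{c,i}$ vanish on $\tilde\gamma(J)$. Given $\tilde\gamma$, the variables $\xi_{c,i}$ are therefore independent of the values of $g$ on that set. So $S_n(c)$ is conditionally centred Gaussian, with variance at most $Cn^{1+2(\nu-\beta)}\|g\circ\tilde\gamma\|^2_{C^\beta(J)}$ by \eqref{eq:bumps}. The Gaussian maximal inequality bounds the conditional expectation of $\max_{c\in\mathcal N_n^*}|S_n(c)|$ by
\[
Cn^{1/2+\nu-\beta+1/(2\beta)}\|g\circ\tilde\gamma\|_{C^\beta(J)}.
\]
This is $o(n)$ by \eqref{eq:beta}. Hence $\max_{c\in\mathcal N_n^*}|S_n(c)|/n\to0$ in probability, an empty maximum being zero.

On $\mathcal E$ we have $c_n\in\mathcal N_n^*$ for all large $n$. The two limits are compatible only if $\mathcal E$ is null, which proves the lemma.

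\subsection{A local recoding of a Mat\'ern process is a rotation}

Let $h:\R\to\R^w$ have independent and identically distributed Mat\'ern coordinates. Call a continuous map $F$ on $\R^w$ \emph{decodable} if, for every rational $\epsilon>0$, the restriction of $F\circ h$ to $[-\epsilon,\epsilon]$ determines $h(0)$.

\medskip\noindent\textbf{Lemma 2.} \emph{If $F$ is continuous, $\tilde F$ is decodable, and $F\circ h$ has the same law as $\tilde F\circ h$, then $F=\tilde F\circ U$ for an orthogonal $U$.}
\medskip

We may assume unit variance. Apply the decoding rule for $\tilde F$ to the shifted path $(F\circ h)(t+\cdot)$, and call the result $Y_t$. By the equality of laws, $Y_t$ almost surely does not depend on $\epsilon$, the process $Y$ has the finite dimensional distributions of $h$, and $\tilde F(Y_0)=F(h(0))$ almost surely.

Let $\mathcal G_\epsilon$ be the closed linear span of the $h_a(t)$ with $|t|\le\epsilon$, and let $\mathcal G_0=\bigcap_\epsilon\mathcal G_\epsilon$. We use the Wiener chaos expansion \citep{Janson1997}. The components of $Y_0$ lie in the symmetric tensor powers of every $\mathcal G_\epsilon$. The projections onto $\mathcal G_\epsilon$ converge strongly to the projection onto $\mathcal G_0$, so these components lie in the symmetric tensor powers of $\mathcal G_0$.

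The space $\mathcal G_0$ is spanned by the finitely many mean square derivatives $h_a^{(j)}(0)$, $0\le j<\nu$. This is a simple case of the theory of \citet{Levinson1964}. Indeed the spectral density is $\psi(\omega)\propto(\lambda^2+\omega^2)^{-\nu-1/2}$, and convergence in $L^2(\psi)$ implies convergence of tempered distributions. For each coordinate, an element of $\mathcal G_0$ is thus represented by a function whose Fourier transform is supported at zero, that is, by a polynomial in $L^2(\psi)$.

Consider one coordinate of $Y$. Its spectral measure $\psi(\omega)\,d\omega$ is the sum of those of its chaos components. The first component has spectral density $\sum_a|p_a(\omega)|^2\psi(\omega)$ for some polynomials $p_a$. These must be bounded, and hence constant. So the first component is $u\cdot h(t)$ for some $u\in\R^w$, and its covariance is $|u|^2k(t)$.

Let $\vartheta(t)\le1$ be the largest correlation between $\mathcal G_0$ and its shift by $t$. It is bounded by a constant times the sum of the absolute values of finitely many derivatives of $k$, so $\vartheta(t)=O(t^Ce^{-\lambda t})$. The chaos component of order $j$ has autocorrelation at most $\vartheta(t)^j$ in absolute value. As $Y$ is centred,
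\[
(1-|u|^2)k(t)=O(\vartheta(t)^2)=o(k(t))\qquad(t\to\infty).
\]
Therefore $|u|=1$ and all higher components vanish. It follows that $Y_0=Uh(0)$ for a matrix $U$, which is orthogonal because $Y_0$ is standard Gaussian. Finally $\tilde F(Uz)=F(z)$ almost everywhere, and so everywhere by continuity.

\subsection{Proof of the reconstruction theorem}

Any composition $g_j\circ\dots\circ g_l$, restricted to a fixed line segment, satisfies the hypotheses on $\gamma$ in Lemma 1. Composition preserves local $C^\beta$ regularity for $\beta>1$. Given the earlier layers, the derivative of the next layer along a nonzero vector is a nondegenerate Gaussian. So the curve almost surely has nonzero derivative at all rational times. It is also independent of $g_{j+1}$, and we apply the lemma with the first coordinate of that layer.

We first show that $f$ determines $g_L$ up to a rotation of its argument. Put $F_l=g_L\circ\dots\circ g_l$. For each $l<L$ the following two properties hold almost surely.

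\begin{enumerate}
\item[(a)] The map $F_{l+1}$ is decodable for the restriction of layer $l$ to the first coordinate axis. Indeed, applying Lemma 1 to the layers $L,L-1,\dots,l+1$ in turn shows that those layers, together with $F_l$ on a segment, determine $g_l$ on the segment. Fubini's theorem lets us fix those layers.
\item[(b)] The empirical distribution of the translates $F_l(x+\cdot)$, for $x$ uniform in a growing ball about the origin, converges weakly to the law of $F_{l+1}\circ h$. Here $F_{l+1}$ is held fixed and $h$ is a fresh copy of $g_l$. This is the ergodic theorem, since a stationary Gaussian field with covariance tending to zero is mixing.
\end{enumerate}

Suppose $\mathbf g$ and $\tilde{\mathbf g}$ have these properties, and that $\tilde F_l=F_l\circ U$ for an orthogonal $U$. Balls and the law of $h$ are invariant under rotation of the index set. So (b) shows that $F_{l+1}\circ h$ and $\tilde F_{l+1}\circ h$ have the same law. By (a) and Lemma 2, $\tilde F_{l+1}$ and $F_{l+1}$ also differ by a rotation of the argument. Starting from $F_1=f$ and ending at $F_L=g_L$ proves the assertion.

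We now use induction on $L$, the case $L=1$ being trivial. Let $H=g_{L-1}\circ\dots\circ g_1$. Lemma 1, applied on all segments with rational endpoints, shows that $(f,g_L)$ determines $H$. By the induction hypothesis, $H$ determines $(g_1,\dots,g_{L-1})$ up to the rotations $U_1,\dots,U_{L-2}$. So $(f,g_L)$ determines $[\mathbf g]$.

For bounded measurable $\Phi$ we may thus write $\Phi([\mathbf g])=\Psi(f,g_L)$ almost surely, with $\Psi$ bounded. By the invariance of $P$, we also have $\Phi([\mathbf g])=\Psi(f,g_L\circ U)$ almost surely for each $U\in O(w_{L-1})$. Averaging over Haar measure gives a function of $f$ and the orbit of $g_L$. That orbit is determined by $f$, and Theorem 2 follows.

\section{The $\KL$-divergence between composite processes}

\subsection{An arbitrary prior on the outer map}

Let $h$ and $\U$ be as in Theorem 1. Let $g$ be an independent random continuous map with any prior, such as a Gaussian process or a Bayesian neural network, and let $f=g\circ h$. By the ergodic theorem, $f$ on $\Z^d$ determines its own conditional law given $g$. By Theorem 1 it determines the orbit $[g]=\{g\circ U:U\in\U\}$. Data processing then gives, for every $Q\ll P$,
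\begin{equation}
\KL[Q_f\|P_f]\ge\KL[Q_{[g]}\|P_{[g]}].
\end{equation}
If $dQ/dP$ depends on $g$ alone, the law of $f$ given $[g]$ is the same under $Q$ and $P$, and the chain rule gives equality. In this sense inducing variables on the outer map are a deterministic augmentation up to rotation, whatever its prior.

\subsection{Rotations account for the whole augmentation gap}

Now take the deep model of Theorem 2. Let $d\hat P/dP=\mathcal L(Y|f)/\mathcal L(Y)$, where the likelihood may depend on all of $f$. Let $\pi$ be Haar probability on $\U$, let $UQ$ be the image of $Q$ under $U$, and put $\bar Q=\int UQ\,d\pi(U)$.

\medskip\noindent\textbf{Theorem 3.} \emph{For every $Q\ll P$, with values in $[0,\infty]$,}
\begin{equation}\label{eq:main}
\KL[Q_f\|\hat P_f]=\KL[\bar Q\|\hat P],\qquad\KL[Q\|\hat P]=\KL[Q_f\|\hat P_f]+\KL[Q\|\bar Q].
\end{equation}

For the proof, Theorem 2 makes $f$ and $[\mathbf g]$ functions of each other outside a $P$-null set, which is also null for $Q$ and $\hat P$. Hence $\KL[Q_f\|\hat P_f]=\KL[Q_{[\mathbf g]}\|\hat P_{[\mathbf g]}]$. Both $\hat P$ and $\bar Q$ are invariant. Their conditional law given the orbit is therefore the same, namely that of $U\mathbf g$ with $U\sim\pi$. Also $Q$ and $\bar Q$ give the orbit the same law. Apply the chain rule, conditioning on the orbit. For the pair $(\bar Q,\hat P)$ the conditional term vanishes, giving the first identity. For $(Q,\bar Q)$ the marginal term vanishes, and the conditional term equals that for $(Q,\hat P)$. This gives the second.

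Suppose that $dQ/dP$ depends only on inducing variables $u$, which may be point values or interdomain features of the layers. When the terms are finite, \eqref{eq:main} becomes
\begin{equation}
\KL[Q_f\|\hat P_f]=\KL[Q_u\|P_u]-\KL[Q\|\bar Q]-\E_Q[\log\mathcal L(Y|f)]+\log\mathcal L(Y).
\end{equation}
This is the formula of \citet{Matthews2016} with one correction term.

The correction is easy to bound. Let $\mathcal W=\{U:\KL[Q\|UQ]\le1\}$, and suppose $\pi(\mathcal W)>0$. The measure $\bar Q$ dominates $\pi(\mathcal W)$ times the average of $UQ$ over $\mathcal W$. By convexity,
\[
\KL[Q\|\bar Q]\le1-\log\pi(\mathcal W).
\]
In particular, if $\KL[Q\|UQ]\le\Lambda\|U-I\|^2$ for all $U$, the correction is at most $\frac12\dim(\U)\log(1+\Lambda)+C$, where $C$ depends only on the widths. This limits what can be gained at a given $Q$ by replacing the layerwise objective with the divergence between output processes on $\R^{w_0}$.

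\section{Examples}

\subsection{Cox processes with an unknown link}

Let $h$ satisfy \eqref{eq:assumption}. Consider the Cox process on $\R^d$ with intensity $\varrho(h(x))$, where $\varrho:\R^w\to[0,\infty)$ is measurable and $\E\varrho(Z)<\infty$. This includes the exponential link, the square link and sums of squares.

The law of a Cox process determines the law of its intensity measure \citep{Kallenberg2017}. Approximating $\varrho$ by bounded continuous functions shows that $x\mapsto\varrho(h(x))$ is continuous in $L^1$. Averages over shrinking balls therefore recover its finite dimensional distributions. By section \ref{sec:unknown}, among minimal models the law of the point pattern determines the number of latent fields, their kernels, and the link up to rotation.

The same corollary applies directly to a binary field $f_x=\mathbf 1\{h(x)\in A\}$. Its law determines the measurable set $A\subseteq\R^w$ up to rotation and null sets.

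\subsection{The exponential kernel on the line does not identify every emission}

The restriction $d\ge2$ cannot simply be removed from the Mat\'ern case of Theorem 1. Take $d=1$, $w=8$ and $k(r)=e^{-r}$ for every coordinate. We use a Clifford system of the kind studied by \citet{Ferus1981}. Identify $\R^8$ with pairs of quaternions. Put $M_0(a,b)=(a,-b)$, and let $M_1,\dots,M_4$ be the maps $(a,b)\mapsto(eb,\bar ea)$ for $e=1,\mathbf i,\mathbf j,\mathbf k$. These are symmetric, traceless, anticommuting involutions, and $M_0M_1M_2M_3M_4=-I$.

Let $g_i(z)=z^TM_iz$ for $0\le i\le4$. There is no orthogonal $U$ with $g\circ U=-g$, since conjugation by $U$ would change the sign of the product of the five matrices.

Nevertheless $g\circ h$ and $-g\circ h$ have the same law. The process $h$ is Markov with generator $\mathcal A=\Delta-z\cdot\nabla$. With $q=|z|^2$ we have
\begin{gather*}
\mathcal Ag_i=-2g_i,\qquad\mathcal Aq=16-2q,\\
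\nabla g_i\cdot\nabla g_j=4\delta_{ij}q,\qquad\nabla q\cdot\nabla g_i=4g_i,\qquad|\nabla q|^2=4q.
\end{gather*}
The same identities hold for $-g$. So $\mathcal A$ acts on polynomials in $(q,g)$ and in $(q,-g)$ through the same differential operator, and this operator does not raise degrees. The semigroup then also acts in the same way. Stationary expectations agree, being long time limits of the semigroup evaluated at $z=0$. By the Markov property all mixed moments of the two outputs agree. The variables have exponential tails, so the laws agree.

\subsection{A bounded index set does not determine the layers}

Theorem 2 fails for $L\ge2$ if $f$ is seen only on a bounded set. With positive probability the last hidden layer maps that set into some fixed ball. Let $\phi\ne0$ be smooth and compactly supported outside the ball. On this event, adding $n\phi$ to $g_L$ does not change the observed function. By the Cameron--Martin theorem it also preserves null sets. If the orbit were determined, $g_L+n\phi$ would almost surely on this event be a rotation of $g_L$ for every integer $n$. This is impossible, since its supremum on a large centred ball tends to infinity.

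The divergences between the restrictions of $Q_f$ and $\hat P_f$ to growing balls do increase to the value in \eqref{eq:main}, because the corresponding $\sigma$-algebras generate that of the whole path.

\section{Conclusion}

We have shown that Mat\'ern fields in at least two dimensions, and squared exponential fields in any dimension, identify every emission through which they are observed, up to rotation. We have also shown that one path of a deep Mat\'ern process with $\nu>1$ determines all its layers up to rotations. The deterministic augmentation principle of \citet{Matthews2016} therefore extends to these deep models, with a single explicit correction.

Three questions remain open here. We do not know whether Theorem 1 holds on the line for Mat\'ern kernels with $\nu\ne1/2$. We do not know whether Theorem 2 holds for $\nu\le1$, where condition \eqref{eq:beta} cannot be met. Finally, both theorems are qualitative. Stable versions would show how much data is needed to recover an emission, and how quickly the divergence on a bounded region approaches its limit.

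\end{document}
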